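# Analog Network Coding in Layered Networks: Series-Parallel Topologies and the Limits of Greedy Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest unicast rate that analog network coding achieves in a layered Gaussian relay network with real gains, when each relay applies a fixed scaling factor under its own power constraint. Exact solutions are known for the diamond network, for chains of relays, and for some networks with symmetric gains.

We extend the diamond solution to every layered series-parallel network, with arbitrary depth, gains and powers. For $M$ relays, $O(M^2)$ arithmetic operations, comparisons and square roots give a scaling vector that maximizes the SNR at all nodes at once. This class is the largest possible. Every other layered topology has positive rational gains for which the optimal SNR cannot be written with arithmetic operations and square roots, and for which maximizing the sum-rate layer by layer is strictly suboptimal. For each fixed treewidth, we reach the optimal rate within $\Delta$ bits in time polynomial in the input length, $1/\Delta$, and the largest link SNR. Exact optimization is NP-hard already with two relays per layer, when gains may have either sign.

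## I. Introduction

A relay that performs analog network coding (ANC) retransmits a multiple of the noisy superposition it hears [1]. Raising this multiple strengthens the signal, but it also forwards more noise and tightens the power constraints of later relays. Choosing all the multiples jointly is a nonconvex problem.

For layered networks, Marić, Goldsmith and Médard [2] and Liu and Cai [3] give bounds that become tight in high-SNR regimes. Gomadam and Jafar [4] treat correlated relay noise under sum-power constraints, and Bergel [5] optimizes deep networks by alternating over the layers.

Few exact solutions are known under individual power constraints. The main theorem of Agnihotri, Jaggi and Chen [6, Theorem 1] solves the diamond network, which has one relay layer. Jing and Jafarkhani [7] had obtained that optimum earlier. Chains of relays and equal-gain layered networks are treated in [8], and a further symmetric class in [6]. Lemma 2 of [8] states that every layered network can be optimized by maximizing the sum-rate of each layer in turn, although the proof given there covers only equal-gain networks. Hardness of the problem for general networks was conjectured in [9].

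This paper determines how far the diamond solution extends.

- Theorem 1 gives the exact optimum of every layered series-parallel network. Such networks can have any depth, and their relays in general forward correlated noise.
- Theorem 2 is the converse. A layered topology admits a solution in arithmetic operations and square roots for all gains if and only if it is series-parallel. The same condition characterizes when the layer-by-layer rule is optimal for all gains. Thus [8, Lemma 2], on which [6, Corollary 1] rests, does not hold in its stated generality.
- Theorem 3 approximates the optimal rate arbitrarily well on networks of bounded treewidth, with running time polynomial in the link SNRs. Theorem 4 shows that, with signed gains, the exact problem is NP-hard for two relays per layer.

Several of our methods have precedents in other problems. Bein, Brucker and Tamir [10] characterized series-parallel networks by the optimality of a greedy min-cost flow algorithm, and Tamir [11] solved convex quadratic flow problems on them. Bajaj [12] used Galois theory to rule out formulas for geometric optima. Mahalanabis and Štefankovič [13] used approximate message passing on tree decompositions for Gaussian subset selection. Alternating rotations and reflections of the plane, which drive our reduction, appear in the polyhedral construction of Ben-Tal and Nemirovski [14].

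*Organization:* Section II sets up the problem. Section III solves series-parallel networks, and Section IV proves the converse. Section V treats approximation and hardness. Section VI gives examples, and Section VII concludes.

## II. System Model

We use the model of [6]. The source $s$ forms layer $0$, the destination $t$ forms layer $L+1$, and $M$ relays fill layers $1,\dots,L$, where $L\ge1$. Each link goes from one layer to the next, no link is repeated, and every relay lies on a path from $s$ to $t$. This graph $G$ is the *topology*. Each link $(u,v)$ has a nonzero real gain $h_{uv}$.

Replacing $h_{uv}$ by $h_{uv}\sqrt{P_u}/\sigma$ makes all power limits $P_u$ and the noise variance $\sigma^2$ equal to one. All paths between two nodes have the same delay, so we drop time indices:

$$y_v=\sum_{u}h_{uv}x_u+z_v,\qquad x_s=X,\qquad x_v=\beta_vy_v\ \text{ at each relay }v. \tag{1}$$

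Here $X$ and the $z_v$ are independent standard Gaussian variables. We regard them as orthonormal vectors, with $\langle U,U'\rangle=\mathbb E[UU']$.

The real scaling vector $\boldsymbol\beta$ is *feasible* if $|\beta_v|\,\|y_v\|\le1$ at every relay. Put

$$Y_v=y_v/\|y_v\|,\qquad \alpha_v=\beta_v\|y_v\|,\qquad \rho_v=\langle X,Y_v\rangle,$$

with $Y_s=X$ and $\alpha_s=1$. Then $x_v=\alpha_vY_v$, and feasible vectors correspond to the points $\boldsymbol\alpha\in[-1,1]^M$. Also $\|y_v\|\ge1$ and $SNR_v=\rho_v^2/(1-\rho_v^2)$.

*Problem Formulation:* Find a feasible vector that attains

$$SNR_{opt}=\max_{\boldsymbol\beta}SNR_t,\qquad I_{ANC}=\tfrac12\log_2(1+SNR_{opt}).$$

The *layer-by-layer rule* of [8] proceeds through $l=1,\dots,L$. With earlier layers fixed, it chooses feasible factors in layer $l$ that maximize $\prod_v(1+SNR_v)$ over the nodes $v$ of layer $l+1$. A *run* of the rule is any way of breaking ties.

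A number is *constructible* if it can be obtained from the rationals by finitely many arithmetic operations and square roots.

## III. Series-Parallel Networks: The optimal rate achievable with analog network coding

A network with an input and an output terminal is *series-parallel* if it is a single link, or if it is composed of two series-parallel networks $H_1,H_2$ in one of two ways.

- The *series* composition $H_1\cdot H_2$ identifies the output of $H_1$ with the input of $H_2$. We call this node the *junction*.
- The *parallel* composition identifies the two inputs and the two outputs.

A decomposition can be found in linear time [15]. Fix one for $G$, and call the networks occurring in it *blocks*.

Each relay $w$ is the junction of exactly one composition $H_1\cdot H_2$. There, $H_1$ contains all links entering $w$, and $H_2$ contains all links leaving $w$. Moreover, *neither part of a parallel composition is a single link*. Otherwise the layering would force the other part to repeat that link.

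Every link is therefore one part of a series composition, and so is the only link entering or the only link leaving some relay. Its sign can be absorbed into that relay's scaling factor. We may thus assume in this section that all gains are positive.

Let $H$ be a block with input $u$ and output $v$. Choose $\alpha_u\in[-1,1]$ and the factors of the interior relays of $H$. The links of $H$ then deliver $aY_u+W$ to $v$, where $W$ is a combination of the interior noises. Since $Y_u$ is a unit vector orthogonal to those noises, the pair $(a,n)$ with $n=\|W\|^2$ depends only on the choices just made. We call it an *outcome* of $H$.

We describe the best outcomes by a curve $C_H$ in $\mathbb R^3$, with coordinates $(\lambda,a,\varphi)$. The first point of $C_H$ with $\varphi=1$ is the *operating point* of $H$. The curve is built by three rules.

- **Link of gain $h$.** Take the segment from the origin to $(0,h,0)$, followed by the ray $\{(\lambda,h,h\lambda):\lambda\ge0\}$.
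- **Parallel composition.** At each $\lambda$, add the $a$-coordinates of the two curves, and add their $\varphi$-coordinates.
- **Series composition.** Let $(\lambda_1,a_1,1)$ be the operating point of $H_1$. Put $\gamma=a_1/\lambda_1$ and $r=\sqrt{\gamma/(1+\gamma)}$. Then $C_H$ is the image of $C_{H_2}$ under

$$T(\lambda,a,\varphi)=\Big(\frac\lambda r+\frac{ra}\gamma,\ ra,\ \varphi\Big). \tag{2}$$

**Lemma 1.** *The following hold for every block $H$, with input $u$.*

*(a) $C_H$ is a polygonal line starting at the origin. Its coordinates are nondecreasing, and $d\varphi=a\,d\lambda-\lambda\,da$ along it. It ends in a ray on which $a$ is a constant $a_H>0$ and $\lambda,\varphi\to\infty$. Unless $H$ is a link, it has exactly one point for each $\lambda\ge0$.*

*Consequently $n=\lambda a-\varphi$ satisfies $dn=2\lambda\,da$. It defines a convex nondecreasing function $N_H(a)$ on $[0,a_H]$, with subgradient $2\lambda$ at $a$.*

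*(b) Every outcome $(a,n)$ satisfies $|a|\le a_H$ and $n\ge N_H(|a|)$.*

*(c) For $0\le a\le a_H$, the pair $(a,N_H(a))$ is an outcome. It is attained with $\alpha_u=1$, unless $H$ is a link and $a<a_H$.*

*(d) The maximum of $a^2/(1+n)$ over all outcomes is $a^\star/\lambda^\star$, where $(\lambda^\star,a^\star,1)$ is the operating point. It is attained at $a=a^\star$, with $\alpha_u=1$.*

*Proof.* We use induction on $H$. First, (a)–(c) imply (d). Along $C_H$,

$$d\,\frac{a^2}{1+n}=\frac{2a(1+n-\lambda a)}{(1+n)^2}\,da=\frac{2a(1-\varphi)}{(1+n)^2}\,da .$$

Since $\varphi$ is nondecreasing, the maximum occurs where $\varphi=1$. There $1+n=\lambda^\star a^\star$, so the value is $a^\star/\lambda^\star$. For a link the operating point is $(1/h,h,1)$, so $\alpha_u=1$ in that case too.

*Link.* The outcomes are $(h\alpha_u,0)$, and (a)–(c) are immediate.

*Parallel composition.* Neither part is a link, so the rule is well defined and preserves (a). The two parts have disjoint sets of interior noises, so their outcomes add: $a=a_1+a_2$ and $n=n_1+n_2$. In particular $|a|\le a_{H_1}+a_{H_2}=a_H$.

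Choose $\lambda$ at which the two curves have $a$-coordinates $\bar a_1,\bar a_2$ with sum $|a|$. By induction and the subgradient inequality,

$$n\ge\sum_{i=1}^2\big[N_{H_i}(\bar a_i)+2\lambda(|a_i|-\bar a_i)\big]\ge N_H(|a|).$$

This proves (b). Both parts attain $(\bar a_i,N_{H_i}(\bar a_i))$ with the same input factor $\alpha_u=1$, so they can do so together. This proves (c).

*Series composition with junction $w$.* On $(\lambda,a)$, the map $T$ has nonnegative entries and determinant one. It therefore preserves monotonicity and the form $a\,d\lambda-\lambda\,da$. The new first coordinate increases strictly along the curve, so (a) holds. From (2),

$$a_H=ra_{H_2},\qquad N_H(a)=a^2/\gamma+N_{H_2}(a/r).$$

For any choice of factors in $H_1$, we have $Y_w=r'Y_u+\sqrt{1-r'^2}\,Z$, where $Z$ is a unit combination of $z_w$ and the interior noises of $H_1$. Part (d) for $H_1$ gives $|r'|\le r$. If $H_2$ has outcome $(a_2,n_2)$, then $H$ has outcome

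$$a=r'a_2,\qquad n=(1-r'^2)a_2^2+n_2=a_2^2-a^2+n_2 .$$

Now $|a|/r\le|a_2|\le a_{H_2}$, and $N_{H_2}$ is nondecreasing. Hence

$$n\ge(r^{-2}-1)a^2+N_{H_2}(|a|/r)=N_H(|a|),$$

which is (b). Equality holds when $H_1$ runs at its operating point, with $\alpha_u=1$, and $H_2$ attains $(a/r,N_{H_2}(a/r))$. This proves (c). ∎

The construction in part (c) gives the following procedure.

---

**Algorithm 1**

1. Compute the curves and operating points of all blocks, from the links upward.
2. Assign to $G$ its operating point, and work downward.
   - In a parallel composition, give each part its point with the same $\lambda$ as the whole.
   - In a series composition with assigned point $P$, give $H_1$ its operating point and give $H_2$ the point $T^{-1}P$.
3. Let relay $w$ be the junction of $H_1\cdot H_2$, whose parts have been assigned $(\lambda_1,a_1,1)$ and $(\lambda_2,a_2,\varphi_2)$. Output

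$$\beta_w^{opt}=\frac{\alpha_w}{\sqrt{a_1(a_1+\lambda_1)}},\qquad \alpha_w=\begin{cases}a_2/h,&H_2\text{ is a link of gain }h,\\ 1,&\text{otherwise.}\end{cases}$$

---

**Theorem 1.** *In every layered series-parallel network, $\boldsymbol\beta^{opt}$ is feasible and maximizes the SNR at the destination and at every relay simultaneously. If $(\lambda^\star,a^\star,1)$ is the operating point of $G$, then*

$$I_{ANC}=\tfrac12\log_2\big(1+a^\star/\lambda^\star\big).$$

*Algorithm 1 uses $O(M^2)$ real arithmetic operations, comparisons and square roots.*

*Proof.* By the proof of Lemma 1(c), a block assigned $(\lambda,a,\varphi)$ has outcome $(a,\lambda a-\varphi)$. The factor in step 3 is correctly normalized, because

$$\|y_w\|^2=a_1^2+(\lambda_1a_1-1)+1=a_1(a_1+\lambda_1).$$

For a relay $v$, let $H_v$ be the first part of the composition with junction $v$. Let $H_t=G$. If $H_v$ has input $u$ and outcome $(a,n)$, then for any feasible vector

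$$\rho_v=\rho_u\cdot\frac{a}{\sqrt{a^2+n+1}} .$$

The algorithm runs every $H_v$ at its operating point. By Lemma 1(d), this maximizes the magnitude of the second factor. Induction on the layer shows that every $|\rho_v|$ is maximal. The formula for $I_{ANC}$ is Lemma 1(d) for $G$.

A series-parallel graph without repeated links has $O(M)$ links, and hence $O(M)$ blocks. Each curve has at most as many corners as its block has links. Each composition thus costs $O(M)$ operations. ∎

## IV. Other Topologies: The failure of greedy and square-root solutions

We use the following characterization [15], [16]. An acyclic digraph with one source and one sink is series-parallel if and only if it contains no *Wheatstone bridge*. A bridge consists of four distinct nodes $p,u,w,q$ and five internally disjoint directed paths

$$p\to u,\quad p\to w,\quad u\to w,\quad u\to q,\quad w\to q.$$

Suppose $G$ contains a bridge. Because $G$ is layered, $p\to w$ and $u\to q$ each have at least two links. Add paths $s\to p$ and $q\to t$, possibly of length zero, and call the result the *skeleton*. For $\varepsilon>0$, assign the following gains:

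- $1/2$ on the first links of $p\to u$ and $p\to w$;
- $1$ on the last links of $u\to q$ and $w\to q$;
- $1/\varepsilon$ on all other skeleton links;
- $\varepsilon$ on all links outside the skeleton.

Let $f(\varepsilon)$ be the optimal value of $\rho_t^2$.

The limit $\varepsilon\to0$ leads to a problem in the plane. Let $\mathcal D$ be the set of points within distance one of the segment $[-1,1]\times\{0\}$, and let

$$F(\mu,\nu)=\frac{\big(\mu/\sqrt5+\nu\sqrt{2/15}\big)^2}{1+\mu^2+\nu^2}.$$

We maximize $F$ over the part of $\mathcal D$ with $\mu,\nu\ge0$. The function increases strictly along rays from the origin, and also along the edge $\nu=1$, $0\le\mu\le1$. So the maximum lies on the circular arc

$$(\mu,\nu)=\frac{(12,\ 2\sqrt6\,\omega)}{6+\omega^2},\quad 0\le\omega\le\sqrt6,\qquad\text{where}\quad F=\frac{16(3+\omega)^2}{5(6+\omega^2)(30+\omega^2)}. \tag{3}$$

The derivative in $\omega$ has the sign of $-g(\omega)$, where

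$$g(\omega)=\omega^4+6\omega^3+108\omega-180.$$

The maximum $F^\star$ is therefore attained only at the positive root $\omega^\star\in(1,2)$ of $g$. Since $\omega^\star>1$, the maximizer satisfies

$$\nu^2>24/49>2/5. \tag{4}$$

**Lemma 2.** *As $\varepsilon\to0$, $f(\varepsilon)\to F^\star$. For all sufficiently small $\varepsilon$, every run of the layer-by-layer rule is strictly suboptimal.*

*Proof. Upper bound.* Take any sequence $\varepsilon\to0$ and any feasible factors. Pass to a subsequence along which all $\alpha_v$ and $Y_v$ converge, and use the same letters for the limits. Links outside the skeleton contribute only $O(\varepsilon)$ to each $y_v$.

Call the first nodes after $p$ on $p\to u$ and $p\to w$ nodes $1$ and $2$. In the limit, $y_i=\alpha_pY_p/2+z_i$ for $i=1,2$. Put $A=Y_1$, $B=Y_2$ and $V=\operatorname{span}(A,B)$. Let $E\in V$ be the unit vector orthogonal to $A$ with $\langle B,E\rangle>0$. With $\gamma=\alpha_p^2/4\le1/4$, direct calculation gives

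$$\langle X,A\rangle^2=\langle X,B\rangle^2=\frac{\rho_p^2\gamma}{1+\gamma}\le\frac15,\qquad \langle X,E\rangle^2=\frac{\rho_p^2\gamma}{(1+\gamma)(1+2\gamma)}\le\frac2{15}. \tag{5}$$

Both bounds use that the expressions increase on $0\le\gamma\le1/4$.

At each skeleton node $v\ne s$, the limit $Y_v$ lies in the span of $z_v$ and the limits at its skeleton predecessors. Indeed, if those limits are linearly independent, their coefficients in $y_v/\|y_v\|$ stay bounded. Only $w$ and $q$ have two predecessors. At $w$, one limit combines $A$ with later noises on $p\to u\to w$, and the other combines $B$ with later noises on $p\to w$, so they are independent. At $q$, the coefficients are bounded because both gains equal one.

Let $\mathcal Z$ be the span of the noises in the layers after nodes $1$ and $2$. It is orthogonal to $X$ and to $V$. We have shown that:

- $Y_v\in\mathbb RA+\mathcal Z$ at $u$ and at the interior nodes of $p\to u$, $u\to w$ and $u\to q$;
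- $Y_v\in\mathbb RB+\mathcal Z$ at the interior nodes of $p\to w$;
- $Y_w\in V+\mathcal Z$.

Thus $y_q=S+S'+z_q$ with $\|S\|,\|S'\|\le1$. Here $S\in\mathbb RA+\mathcal Z$, and $S'$ is $\theta Y_w$ plus later noises, with $|\theta|\le1$. Let $\mu A+\nu E$ be the projection of $S+S'$ on $V$. Then $(\mu,\nu)\in\mathcal D$ and $\|y_q\|^2\ge1+\mu^2+\nu^2$. The path $q\to t$ only adds noise, so (5) gives

$$\rho_t^2\le\rho_q^2\le F(|\mu|,|\nu|),\qquad |\nu|\le|\langle Y_w,E\rangle|. \tag{6}$$

In particular, $\limsup f\le F^\star$.

*Lower bound.* Silence all relays outside the skeleton. Use $\alpha=\pm1$ on the skeleton, with $\alpha_p=1$ and $Y_p\to X$, except at the two predecessors of $w$. Give these two fixed nonzero factors.

Then (5) holds with equality, and $\langle X,A\rangle$ and $\langle X,E\rangle$ are positive. The two factors can be chosen so that $Y_w$ tends to any prescribed unit vector $U\in V$ that is parallel to neither $A$ nor $B$. This does not harm the path $u\to q$, even if $u$ is a predecessor of $w$, because the first link of that path has gain $1/\varepsilon$.

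With suitable signs, $y_q\to A+U+z_q$ and $Y_t-Y_q\to0$. The points $A+U$ are dense in the arc (3), so $\liminf f\ge F^\star$.

*The rule.* Take runs of the rule along any sequence $\varepsilon\to0$, and again pass to a convergent subsequence. Nodes outside the skeleton have SNR tending to zero uniformly, so their factors in the product tend to one.

Along $s\to p$, full power makes the next skeleton SNR tend to infinity. The rule must do the same, so $Y_p=\pm X$ in the limit. For the next layer the limiting product is $(1+\alpha_p^2/4)^2$, so $\alpha_p=\pm1$.

Now consider the subsequent layers, up to that of $w$. By (5) and the span relations above, a skeleton node $v\ne w$ has $\rho_v^2\le1/5$. Equality holds only if $Y_v=\pm A$ or $Y_v=\pm B$, according to its path. Similarly $\rho_w^2\le1/5+2/15=1/3$. Equality holds only if $Y_w$ is parallel to the projection of $X$ on $V$, which is parallel to $A+B$.

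If one layer attains these bounds, then full power with suitable signs attains all bounds of the next layer at once, in the limit. A maximizer of the product must then attain them too. By induction $\rho_w^2=1/3$, and hence

$$\langle Y_w,E\rangle^2=\frac{2/15}{1/3}=\frac25 .$$

By (6), the limiting value of the rule is at most the maximum of $F$ over the part of $\mathcal D$ with $\mu\ge0$ and $0\le\nu\le\sqrt{2/5}$. By (4) and compactness, that maximum is less than $F^\star$. ∎

**Lemma 3.** *For infinitely many positive integers $m$, the number $f(1/m)$ is not constructible.*

*Proof.* We first show that $F^\star$ is not constructible. By Descartes' rule, $g$ has exactly two real roots. They lie in $(1,2)$ and $(-9,-8)$, so the monic integer polynomial $g$ has no rational root.

The resolvent cubic of $g$ is $\zeta^3+1368\zeta-5184$. Substituting $\zeta=6\zeta'$ gives a multiple of $\zeta'^3+38\zeta'-24$. The only real root of this cubic lies in $(0,1)$, so it is irreducible over $\mathbb Q$. Hence $g$ is irreducible, and the order of its Galois group is divisible by three. So $\omega^\star$ is not constructible.

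By (3), $\omega^\star$ is a multiple root of the quartic

$$5F^\star(6+\omega^2)(30+\omega^2)-16(3+\omega)^2.$$

It therefore has degree at most two over $\mathbb Q(F^\star)$. So $F^\star$ is not constructible either.

Next, the graph of $f$ is defined by a first-order formula over the reals with rational coefficients. By the Tarski–Seidenberg theorem, some irreducible $\Psi\in\mathbb Q[\varepsilon,\zeta]$, of positive degree in $\zeta$, satisfies $\Psi(\varepsilon,f(\varepsilon))=0$ on an interval $(0,\varepsilon_0)$. Let $\mathcal G$ be its Galois group over $\mathbb Q(\varepsilon)$. Apply Hilbert's irreducibility theorem [17, Ch. 3] to the parameter $1/\varepsilon$. It gives infinitely many positive integers $m$ for which $\Psi(1/m,\zeta)$ is irreducible over $\mathbb Q$ with Galois group $\mathcal G$.

Suppose $f(1/m)$ is constructible for one such $m>1/\varepsilon_0$. Then $\mathcal G$ is a 2-group, so the splitting field of $\Psi$ is a tower of quadratic extensions of $\mathbb Q(\varepsilon)$. Extend the valuation at $\varepsilon=0$ to this field. Its residue field is reached from $\mathbb Q$ by steps of degree at most two.

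The polynomial $\Psi(0,\zeta)$ is nonzero because $\Psi$ is irreducible. By Gauss's lemma, it splits over the residue field, so all its roots are constructible. But $F^\star$ is one of these roots by Lemma 2, a contradiction. ∎

**Theorem 2.** *For a layered topology $G$, the following are equivalent.*

1. *$G$ is series-parallel.*
2. *For all gains, some feasible vector maximizes the SNR at all nodes simultaneously.*
3. *For all gains, every run of the layer-by-layer rule attains $I_{ANC}$.*
4. *For all rational gains, $SNR_{opt}$ is constructible.*

*If $G$ is not series-parallel, there are positive rational gains for which $SNR_{opt}$ is not constructible and every run of the rule is strictly suboptimal.*

*Proof.* Theorem 1 shows that statement 1 implies statements 2 and 4. The final assertion follows from Lemmas 2 and 3, since $SNR_{opt}=f/(1-f)$. It shows that each of statements 3 and 4 implies statement 1. It remains to derive statement 3 from statement 2.

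Let $\boldsymbol\beta^\circ$ be a simultaneous maximizer. We show by induction that, under any run, $X$ and the inputs $y_v$ of layer $l$ have the same joint law as under $\boldsymbol\beta^\circ$, up to the signs of the $y_v$. This is clear for $l=1$.

If it holds for $l$, the rule can attain all maximal SNRs of layer $l+1$ at once. It must therefore attain them all. For a node $v$ in that layer, $S=y_v-z_v$ ranges over a symmetric convex set as the factors of layer $l$ vary, and

$$\rho_v=\langle X,S\rangle/\sqrt{1+\|S\|^2}.$$

The maximum is positive, as activating a single path to $v$ shows. The denominator is strictly convex in $S$, so the midpoint of two distinct maximizers would do better. Hence, up to sign, $S$ is the combination that $\boldsymbol\beta^\circ$ uses. The noises of layer $l+1$ are independent and symmetric, so the induction continues. Layer $L+1$ gives statement 3. ∎

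## V. General Layered Networks: An approximation scheme and a hardness result

In this section the gains are rational and written in binary. Let

$$\Gamma=1+\max_v\Big(\sum_u|h_{uv}|\Big)^2,$$

which bounds every received power. Treewidth refers to the undirected graph underlying $G$. Series-parallel networks have treewidth at most two. Networks with at most $n$ relays per layer have treewidth at most $2n-1$.

**Theorem 3.** *Suppose we are given a layered network, a tree decomposition of width $k$, and $0<\Delta\le1/2$. A feasible vector of rate at least $I_{ANC}-\Delta$ can be computed in time $(M\Gamma/\Delta)^{O(k^2)}$ times a polynomial in the input length.*

*Proof. Step 1: a local quadratic form.* We may assume that the decomposition is a rooted binary tree with $\tau=O(M)$ bags. Add $s$ and $t$ to every bag, and assign each link to one bag containing both its ends.

If $v\ne s$ lies in $m_v$ bags, split $z_v$ into independent Gaussian parts $z_{v,b}$ of variance $1/m_v$, one for each such bag $b$. With $y_s=X$ and $\beta_s=1$, define partial sums

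$$y_{v,b}=\sum_{\substack{b'\text{ child of }b\\ v\in b'}}y_{v,b'}+\sum_{(u,v)\text{ assigned to }b}h_{uv}\beta_uy_u+z_{v,b}. \tag{7}$$

At the highest bag containing $v$, this partial sum is $y_v$.

The variable $X$ and the partial sums form a Gaussian vector of dimension $d=O(kM)$. Let $J_\beta(\xi)$ be the quadratic form of its inverse covariance matrix, and write $\xi_v$ for the coordinate of $y_v$. Then $J_\beta=\sum_bJ_b$. Here $J_b$ is the sum of the squared residuals of the equations (7) at $b$, with weights $m_v$, plus $\xi_s^2$ if $b$ is the root.

The form $J_b$ depends only on the factors of nodes in $b$. It involves only the set $C_b$ of coordinates belonging to $y_v$, $y_{v,b}$ and $y_{v,b'}$, for $v\in b$ and children $b'$. This set has at most $c=4(k+3)$ elements. The sets $C_b$ containing any given coordinate form a subtree.

We use three facts about Gaussian vectors.

- Coordinate $i$ has variance at most $\sigma_0^2$ if and only if $J_\beta(\xi)\ge\xi_i^2/\sigma_0^2$ for all $\xi$. So $\boldsymbol\beta$ is feasible if and only if $J_\beta\succeq\beta_v^2\xi_v^2$ for every relay $v$.
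- $1+SNR_t=\min\{J_\beta(\xi):\xi_s=1,\ \xi_t=0\}$.
- If $\boldsymbol\beta$ is feasible, every coordinate has variance at most $\Gamma$. Bounding the covariance matrix by its trace gives $J_\beta\succeq I/(d\Gamma)$.

*Step 2: a finite problem on the tree.* Put $\eta=\Delta/(2L+2)$. Choose a rational $\delta=\eta\,(2M\Gamma)^{-O(1)}$ small enough for two conditions to hold. First, $\kappa:=\tau c\delta\le\eta/(4d\Gamma)$. Second, changing each entry of $\boldsymbol\beta\in[-1,1]^M$ by at most $\delta$ changes $J_\beta$ by at most $\eta/(d\Gamma)$ in operator norm.

For a positive semidefinite form $Q$, let $Q^C$ denote its minimum over the coordinates outside $C$. A *labeling* consists of factors $\beta_v\in\delta\mathbb Z\cap[-1,1]$ and forms $Q_{b\to b'}$, one for each ordered pair of adjacent bags. The form $Q_{b\to b'}$ lives on $C_b\cap C_{b'}$, has matrix entries in $\delta\mathbb Z$, and satisfies

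$$0\preceq Q_{b\to b'}-\Big(J_b+\sum_{b''\ne b'}Q_{b''\to b}\Big)^{C_b\cap C_{b'}}\preceq c\delta I . \tag{8}$$

Every grid vector $\boldsymbol\beta$ extends to a labeling. To see this, work inward from the leaves, round each entry to the nearest grid point, and add $(c\delta/2)I$.

Let $\Lambda_b=J_b+\sum_{b'}Q_{b'\to b}$. Eliminating coordinates along the tree toward $b$ gives

$$J_\beta^{C_b}\preceq\Lambda_b\preceq(J_\beta+\kappa I)^{C_b}. \tag{9}$$

The same elimination shows $0\preceq Q_{b\to b'}\preceq(\|J_\beta\|+\kappa)I$, and $\|J_\beta\|$ is polynomial in $M$ and $\Gamma$.

Call a labeling *admissible* if, at every bag $b$,

$$\Lambda_b\succeq\frac{\xi_i^2}{2\Gamma}\ \ (i\in C_b),\qquad \Lambda_b\succeq(1+\eta)\beta_v^2\xi_v^2\ \ (v\in b\text{ a relay}).$$

Its *value* is the minimum of $\Lambda_{\rm root}$ subject to $\xi_s=1$ and $\xi_t=0$.

The conditions at one bag involve $O(k^2)$ labels, each with $(M\Gamma/\Delta)^{O(1)}$ possible values. They can be checked by rational linear algebra. Dynamic programming on the tree therefore finds an admissible labeling of largest value within the stated time. We output its vector $\boldsymbol\beta$.

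*Step 3: the output is feasible and nearly attains its value.* By (9) and admissibility, the diagonal entries of $(J_\beta+\kappa I)^{-1}$ are at most $2\Gamma$. So $J_\beta+\kappa I\succeq I/(2d\Gamma)$, and hence

$$J_\beta\succeq I/(4d\Gamma)\succeq(\kappa/\eta)I.$$

Now (9) gives $\Lambda_b\preceq(1+\eta)J_\beta^{C_b}$. Therefore $\boldsymbol\beta$ is feasible, and $1+SNR_t(\boldsymbol\beta)$ is at least the value divided by $1+\eta$.

*Step 4: some admissible labeling has large value.* Multiply an optimal vector by $1-\eta$ to obtain $\boldsymbol\beta'$. Because the network is layered, each coefficient of $X$ or of a noise in $y_v$ is multiplied by a power of $1-\eta$, with exponent between $0$ and $L$. Hence

$$\beta_v'^2\|y_v\|^2\le(1-\eta)^2,\qquad SNR_t(\boldsymbol\beta')\ge(1-\eta)^{2L}SNR_{opt}.$$

Round $\boldsymbol\beta'$ toward zero to a grid vector $\boldsymbol\beta''$. The choice of $\delta$ gives $J_{\beta''}\succeq(1-\eta)J_{\beta'}$. By (9), any labeling that extends $\boldsymbol\beta''$ is admissible, since $1-\eta\ge1/2$ and $(1-\eta)^{-1}\ge1+\eta$. Its value is at least $(1-\eta)^{2L+1}(1+SNR_{opt})$.

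Steps 3 and 4 bound the rate loss by $(L+1)\log_2\frac1{1-\eta}\le2(L+1)\eta=\Delta$. ∎

The next result shows that the dependence on $1/\Delta$ cannot be made polylogarithmic unless P = NP, even for $k=3$ and $\Gamma\le2$.

**Theorem 4.** *For networks with two relays per layer, signed rational gains and $\Gamma\le2$, it is NP-hard to decide whether $SNR_{opt}$ is at least a given rational number. Unless P = NP, no algorithm approximates $I_{ANC}$ within $\Delta$ on these networks in time polynomial in the input length and $\log(1/\Delta)$.*

*Proof.* We reduce from the NP-complete Partition problem [18]. Given positive integers $w_0,\dots,w_L$ with $L\ge1$, it asks whether $\sum_l\pm w_l=0$ for some choice of signs. Put

$$W=\sum_lw_l,\qquad \delta=W^{-2},\qquad \eta=\frac{\delta}{6(L+1)},\qquad R_l=\begin{pmatrix}1&-\delta w_l\\ \delta w_l&1\end{pmatrix}.$$

Use the gains $\eta R_0e_1$ out of $s$, the matrix $\eta R_l$ from layer $l$ to layer $l+1$ for $1\le l<L$, and the gains $\eta e_1^TR_L$ into $t$. Let $D_l$ be the diagonal matrix of factors in layer $l$. The coefficient of $X$ at $t$ is $\eta^{L+1}\pi(\boldsymbol\beta)$, where

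$$\pi(\boldsymbol\beta)=e_1^TR_LD_LR_{L-1}\cdots D_1R_0e_1 .$$

This function is affine in each factor, so $|\pi|$ is maximized over $[-1,1]^{2L}$ at a vertex. There each $D_l$ is $\pm I$ or $\pm\operatorname{diag}(1,-1)$.

The matrix $R_l$ is $\sqrt{1+\delta^2w_l^2}$ times the rotation by $\theta_l=\arctan(\delta w_l)$. Moving the reflection $\operatorname{diag}(1,-1)$ past a rotation reverses its angle, and the reflection fixes $e_1$. Every sign pattern of the angles arises in this way, up to a global sign. Hence $\max\eta^{2L+2}\pi^2=\Theta\chi$, where

$$\Theta=\eta^{2L+2}\prod_l(1+\delta^2w_l^2),\qquad \chi=\max_{\rm signs}\cos^2\Big(\sum_l\pm\theta_l\Big).$$

Feasible factors lie in $[-1,1]$, so $SNR_{opt}\le\Theta\chi$. Conversely, all gains have magnitude at most $\eta$. By induction on the layer, factors of magnitude $(1+4\eta^2)^{-1/2}$ keep every received power at most $1+4\eta^2$, and so are feasible. Therefore

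$$\Theta\chi\ \ge\ SNR_{opt}\ \ge\ (1+4\eta^2)^{-L-1}\Theta\chi\ \ge\ (1-\delta^2/9)\,\Theta\chi .$$

Finally, $\sum_l|\theta_l-\delta w_l|\le\delta^3W^3/3\le\delta/6$.

- If a partition exists, then $\chi\ge1-\delta^2/36$, so $SNR_{opt}\ge(1-5\delta^2/36)\Theta$.
- If none exists, every signed sum of the angles has magnitude in $[5\delta/6,\,1/2]$. On this interval $\sin x\ge0.9x$, so $SNR_{opt}\le(1-\delta^2/2)\Theta$.

The threshold $(1-\delta^2/4)\Theta$ separates the two cases. All numbers involved have polynomial length. The gap between the cases, in SNR and in rate, is at least $2^{-\rm poly}$ in the input length, which proves the second assertion. ∎

## VI. Illustration

***Example 1*** *(The diamond network).* The branch through relay $i$ is a series composition of two links. Put $\gamma_i=h_{si}^2$ and $c_i=h_{si}h_{it}/\sqrt{1+h_{si}^2}$. The rules of Section III give

$$a(\lambda)=\sum_i\min(\gamma_i\lambda,\,c_i),\qquad \varphi(\lambda)=\sum_ic_i\,(\lambda-c_i/\gamma_i)^+ .$$

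If $\varphi(\lambda^\star)=1$, Theorem 1 yields

$$\beta_i^{opt}=\min\Big(\lambda^\star\frac{h_{si}}{h_{it}},\ \frac1{\sqrt{1+h_{si}^2}}\Big),\qquad SNR_{opt}=\sum_i\min\Big(\gamma_i,\frac{c_i}{\lambda^\star}\Big).$$

This recovers the solution of [6], [7] as the case $L=1$.

***Example 2*** *(A four-relay bridge).* Take

$$h_{s1}=h_{s2}=\tfrac12,\qquad h_{13}=h_{14}=h_{24}=1/\varepsilon,\qquad h_{3t}=h_{4t}=1,$$

with no other links. By Lemma 2, as $\varepsilon\to0$ the optimal SNR tends to $F^\star/(1-F^\star)\approx0.322$. The layer-by-layer rule is limited by $F(1+\sqrt{3/5},\sqrt{2/5})$, which corresponds to an SNR of about $0.300$.

The rule weights the two inputs of relay 4 equally, which is best for relay 4. The destination, however, already hears relay 1 through relay 3, and it prefers more weight on relay 2.

## VII. Conclusion and Future Work

The exact ANC solution of the diamond network extends to all layered series-parallel networks. These are precisely the layered topologies on which, for all gains, the layer-by-layer rule is optimal, and precisely those on which the optimal SNR can always be written with arithmetic operations and square roots. On networks of bounded treewidth the optimal rate can be approximated arbitrarily well, although exact optimization with signed gains is NP-hard at two relays per layer.

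Theorem 2 concerns all gains on a given topology, so special gains on other topologies may still have simple solutions. We leave open whether the running time in Theorem 3 can be made polynomial in $\log\Gamma$, and whether Theorem 4 holds with positive gains only.
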